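# On the Convergence of the Mini-Batch EM and MCEM Algorithms in an Arbitrary Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The incremental EM algorithm of Neal and Hinton stores one conditional expectation per observation and refreshes a few of them before each M-step. For nonconvex likelihoods, its convergence theory requires the observations to be visited at random or at controlled intervals. We require only that each be visited infinitely often. We give a criterion for convergence in every such order, with exact or Monte Carlo E-steps, and prove that finite Gaussian mixtures with unknown weights, means and covariances satisfy it for every data set. With a conjugate prior, the iterates converge to a stationary point from every starting value and in every order. The proof rests on Ax's transcendence theorem. It also shows that the Gaussian mixture likelihood always has finitely many stationary points, up to changes of the weights that preserve the fitted values. Some condition on the model is needed: for a Gaussian mixture indexed by a circle, and an open set of data and starting values, there is an order in which the iterates rotate forever and no limit point is stationary.

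## 1 Introduction

In a latent variable model with $N$ independent observations, the likelihood is a product of integrals,

$$g(\theta)=\prod_{i=1}^N g_i(\theta),\qquad g_i(\theta)\triangleq\int_{\mathsf Z_i}f_i(z_i,\theta)\,\mathrm dz_i. \tag{1}$$

The EM algorithm (Dempster et al., 1977) replaces each $-\log g_i$ by a surrogate that is tight at the current parameter, and minimises the sum. The incremental version (Neal and Hinton, 1998) keeps the $N$ surrogates in a table and recomputes only a mini-batch of them at each iteration. Whichever mini-batch is chosen, a free energy decreases. This suggests that the order of the visits is irrelevant to convergence, provided no observation is abandoned.

Such a guarantee would be useful, because the order is often neither random nor regular. Lazy variants postpone observations that appear settled (Thiesson et al., 2001). In distributed implementations, the order depends on which machines respond (Srivastava et al., 2019).

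The existing theory does not give this guarantee. (Gunawardana and Byrne, 2005) treat finitely many latent values and a fixed cyclic order. (Karimi et al., 2018) point out the difficulty of extending that analysis to other latent spaces and sampling schemes. Using the framework of (Mairal, 2015), they prove asymptotic stationarity for the mini-batch EM (MBEM) and its Monte Carlo version (MBMCEM) with independent, uniformly drawn mini-batches. Later rates and variants also rely on random sampling (Karimi et al., 2019; Kuhn et al., 2020; Fort et al., 2021). Related results for incremental and asynchronous coordinate methods use random or essentially cyclic selection (Sun et al., 2017; Latafat et al., 2022; Wu et al., 2023). Unrestricted orders are classical for projections (Amemiya and Ando, 1965) and for convex relaxation methods (Kiwiel, 1997). Without convexity, coordinate methods can cycle (Powell, 1973).

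The obstacle is that, between two visits to one observation, the parameter may take arbitrarily many small steps. It can then travel a long way at almost no cost in free energy, so the stored surrogates need not become tight. Whether this happens turns out to depend on the model. Our contributions are the following.

- **A criterion.** If freezing part of the table never creates a continuum of stationary points, the MBEM and the MBMCEM are asymptotically stationary in every order (Theorems 1 and 4).
- **Gaussian mixtures always satisfy it.** This holds for any dimension, any number of components and any data (Theorem 2). With a conjugate prior, the iterates converge in every order, with a bound on the gradient that is uniform over orders (Theorem 3).
- **The criterion cannot be dropped.** In a phase alignment model, an admissible order keeps the gradient bounded away from zero (Theorem 5).

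Theorem 2 also concerns the likelihood itself. Discreteness of the stationary set is a classical hypothesis for convergence of EM iterates (Wu, 1983). For Gaussian mixtures, (Améndola et al., 2016) showed that stationary points can be transcendental and that their number is unbounded as $N$ grows. We know of no earlier proof of their finiteness for every data set.

Several ideas are borrowed. The induction on the set of refreshed indices follows the pattern of (Amemiya and Ando, 1965). Lemma 2 is a direct corollary of (Ax, 1971). It applies at once when the unknowns are rational functions of the exponentials, as in the equation for the modes of a mixture density, and we claim no novelty for that use. The likelihood equations do not have this form, because of the weights and the determinants. We handle these with a valuation argument, related to the residue computations for products of linear forms in (Catanese et al., 2006).

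Section 2 treats the MBEM and Section 3 the MBMCEM. Section 4 presents the counterexample. All proofs are in Section 5.

## 2 Convergence of the mini-batch EM algorithm in an arbitrary order

### 2.1 Model assumptions and notations

The integrals in (1) are taken with respect to arbitrary σ-finite measures. Set $\ell_i=-\log g_i$. We minimise $\ell=R+\sum_{i=1}^N\ell_i$, where $R$ is a penalty, possibly zero. Let $\mathbb P_{i,\theta}$ be the law with density $f_i(\cdot,\theta)/g_i(\theta)$.

**M 1.** *The set $\Theta\subset\mathbb R^p$ is open, and*

$$\log f_i(z,\theta)=H_i(z)-\psi_i(\theta)+\langle S_i(z),\phi(\theta)\rangle,$$

*where $S_i$ and $\phi$ take values in $\mathbb R^q$. The functions $R,\psi_i,\phi,\ell_i$ are continuously differentiable, and $\bar s_i(\theta)\triangleq\int S_i\,\mathrm d\mathbb P_{i,\theta}$ is well defined and continuous.*

Define $L(s,\theta)\triangleq R(\theta)+\sum_i\psi_i(\theta)-\langle s,\phi(\theta)\rangle$.

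**M 2.** *There are a set $\mathsf S\subset\mathbb R^q$, containing all sums $\sum_i\bar s_i(\theta_i)$ with $\theta_i\in\Theta$, and a continuous map $\hat\theta:\mathsf S\to\Theta$ such that $\hat\theta(s)$ minimises $L(s,\cdot)$.*

An *order* is a sequence $(I_k)_{k\ge1}$ of nonempty subsets of $[\![1,N]\!]$. It is *fair* if each index belongs to infinitely many $I_k$.

---

**Algorithm 1** Mini-batch EM in a given order

**Initialisation:** choose $\theta^0\in\Theta$ and set $s_i^0=\bar s_i(\theta^0)$ for all $i$.

**Iteration $k$:**

1. Set $s_i^k=\bar s_i(\theta^{k-1})$ for $i\in I_k$, and $s_i^k=s_i^{k-1}$ otherwise.
2. Set $\theta^k=\hat\theta\big(\sum_i s_i^k\big)$.

---

Thus $s_i^k=\bar s_i(\theta^{\tau_{i,k}})$, where $\tau_{i,0}=0$, $\tau_{i,k}=k-1$ for $i\in I_k$, and $\tau_{i,k}=\tau_{i,k-1}$ otherwise.

A fair order splits into *sweeps*. Set $k_0=1$, and let $k_n$ be the first $k$ for which $I_{k_{n-1}+1}\cup\dots\cup I_k=[\![1,N]\!]$. No bound is assumed on $k_n-k_{n-1}$.

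Suppose the entries outside a set $J$ are frozen and have sum $t$. The algorithm then works on the *hybrid objective*

$$\ell_{J,t}\triangleq R+\sum_{i\in J}\ell_i+\sum_{i\notin J}\psi_i-\langle t,\phi\rangle .$$

Let $\mathsf V_{J,t}$ be its set of stationary points. By Fisher's identity,

$$\nabla\ell_{J,t}(\theta)=\nabla_\theta L(s,\theta)\quad\text{at } s=t+\sum_{i\in J}\bar s_i(\theta). \tag{2}$$

**M 3.** *For every nonempty $J\subsetneq[\![1,N]\!]$ and every $t=\sum_{i\notin J}\bar s_i(\theta_i)$ with $\theta_i\in\Theta$, the set $\mathsf V_{J,t}$ is totally disconnected.*

This assumption does not restrict the stationary points of $\ell$ itself.

**Theorem 1.** *Assume M 1–M 3. Run Algorithm 1 in a fair order, and suppose that $(\theta^k)$ stays in a compact subset of $\Theta$. Then:*

*(i) $\ell(\theta^k)$ converges.*

*(ii) $\nabla\ell(\theta^k)\to0$ and $\max_i\|\theta^k-\theta^{\tau_{i,k}}\|\to0$.*

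*(iii) The set of limit points of $(\theta^k)$ is connected. In particular, $(\theta^k)$ converges if the stationary set of $\ell$ is totally disconnected.*

*Proof.* See Section 5.1. □

Although M 3 must hold for all $t$ simultaneously, it is a generic property.

**Proposition 1.** *Assume M 1, with $R,\psi_i,\phi,\ell_i$ of class $C^\infty$. For Lebesgue almost every polynomial $P$ of degree at most $2q+3$, the model with penalty $R+P$ has $\mathsf V_{J,t}$ totally disconnected for all $J\subset[\![1,N]\!]$ and all $t\in\mathbb R^q$.*

*Proof.* See Section 5.2. □

Genericity does not settle any particular model, as Section 4 will show.

### 2.2 MBEM for a Gaussian mixture

Let $y_1,\dots,y_N\in\mathbb R^d$ be arbitrary. The parameter is $\theta=(\pi_j,\mu_j,\Sigma_j)_{j\le K}$, with $\pi$ in the open simplex and $\Sigma_j\succ0$. The likelihood is given by $g_i(\theta)=\sum_j\pi_j\mathcal N(y_i;\mu_j,\Sigma_j)$, and the penalty is

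$$R(\theta)=\sum_{j=1}^K\Big\{-\alpha\log\pi_j+\frac\nu2\log\det\Sigma_j+\frac12\operatorname{tr}(\Lambda\Sigma_j^{-1})+\frac\kappa2(\mu_j-m)^\top\Sigma_j^{-1}(\mu_j-m)\Big\}.$$

We consider two cases.

- *With prior:* $\alpha,\kappa,\nu>0$ and $\Lambda\succ0$, all arbitrarily small. This is the Dirichlet and normal-inverse-Wishart form of regularisation; see (Fraley and Raftery, 2007) for the latter.
- *Without prior:* $\alpha=\kappa=\nu=0$ and $\Lambda=0$.

A probability vector $r_i=(r_{ij})_{j\le K}$ defines the table entry $s_i(r_i)=\big(r_{ij}(1,y_i,y_iy_i^\top)\big)_{j\le K}$. The entry $\bar s_i(\theta)$ corresponds to the posterior probabilities of the labels. If the entries sum to $(n_j,b_j,C_j)_{j\le K}$, the equation $\nabla_\theta L=0$ gives the M-step:

$$\pi_j=\frac{n_j+\alpha}{N+K\alpha},\qquad \mu_j=\frac{b_j+\kappa m}{n_j+\kappa},\qquad \Sigma_j=\frac{\Lambda+C_j+\kappa mm^\top-(n_j+\kappa)\mu_j\mu_j^\top}{n_j+\nu}. \tag{3}$$

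Assumption M 1 holds. Assumption M 2 holds with prior, and also without prior if the data do not lie in an affine hyperplane.

**Theorem 2.** *For every $K$, every $d$ and every data set:*

*(i) With prior, $\mathsf V_{J,t}$ is finite for every $J\subset[\![1,N]\!]$ and every $t=\sum_{i\notin J}s_i(r_i)$. In particular, $\ell$ has finitely many stationary points.*

*(ii) Without prior, $\mathsf V_{J,t}$ is finite whenever $J\ne[\![1,N]\!]$ and the frozen $r_{ij}$ are positive.*

*(iii) Without prior, the vector $\big((\mu_j,\Sigma_j)_{j\le K},(g_i(\theta))_{i\le N}\big)$ takes finitely many values on the stationary set of $\ell$.*

*These cardinalities are bounded in terms of $(N,K,d)$ alone. In both cases M 3 holds.*

*Proof.* See Section 5.3. □

The weights must be left out of (iii), since two identical components can share their total weight freely.

**Theorem 3.** *Run Algorithm 1 for the Gaussian mixture, from any $\theta^0$ and in any fair order.*

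*(i) With prior, $\theta^k$ converges to a stationary point of $\ell$.*

*(ii) With prior, there are $C,\gamma>0$, depending only on the data, on $K$ and on the prior, such that for all $n\ge1$,*

$$\min_{1\le l\le n}\|\nabla\ell(\theta^{k_l})\|\le Cn^{-\gamma}.$$

*(iii) Without prior, suppose that the iterates stay in a compact subset of $\Theta$. Then $\nabla\ell(\theta^k)\to0$, and the means, the covariances and the fitted values $g_i(\theta^k)$ converge. The weights converge too if the limiting matrix $\big(\mathcal N(y_i;\mu_j,\Sigma_j)\big)_{i,j}$ has rank $K$.*

*Proof.* See Section 5.4. □

The compactness condition in (iii) excludes collapsing or vanishing components. Some such condition is needed already for batch EM, since the likelihood is unbounded.

## 3 Convergence of the mini-batch MCEM algorithm in an arbitrary order

For each $i$ and $\theta$, let $(z_i^m)_{m\ge0}$ be a Markov chain targeting $\mathbb P_{i,\theta}$, and write $\mathbb E_{i,\theta}$ for expectation under its law.

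---

**Algorithm 2** Mini-batch MCEM with adaptive selection

**Initialisation:** choose $\theta^0$, and let $s_i^0$ be the average of $S_i$ over $M_0$ steps of the chain at $\theta^0$.

**Iteration $k$:**

1. Choose $I_k$ by any rule depending on the past, possibly randomised.
2. For $i\in I_k$, run a new chain at $\theta^{k-1}$ and set $s_i^k=M_k^{-1}\sum_{m<M_k}S_i(z_i^m)$. Keep the other entries.
3. Set $\theta^k=\hat\theta\big(\sum_i s_i^k\big)$.

---

The next assumptions are exponential family counterparts of those in (Karimi et al., 2018).

**M 4.** *For every $i$ and every compact $\mathsf K\subset\Theta$,*

$$\sup_{\theta\in\mathsf K}\ \sup_{M\ge1}\ M^{1/2}\,\mathbb E_{i,\theta}\Big\|\frac1M\sum_{m<M}S_i(z_i^m)-\bar s_i(\theta)\Big\|<\infty .$$

**M 5.** $\sum_kM_k^{-1/2}<\infty$.

**Theorem 4.** *Assume M 1–M 5. Consider the event that the order is fair and that the iterates of Algorithm 2 are all defined and stay in a compact subset of $\Theta$. Almost surely on this event, the conclusions of Theorem 1 hold.*

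*In particular, for the Gaussian mixture with prior and independent posterior draws of the labels, M 5 and almost sure fairness imply that $\theta^k$ converges almost surely to a stationary point.*

*Proof.* See Section 5.5. □

## 4 A model where the order matters

### 4.1 The model

A signal $\theta\in\mathbb C^d$ is observed with an unknown phase:

$$y_i=e^{\mathrm iz_i}\theta+\epsilon_i .$$

The $z_i$ are uniform on $[0,2\pi)$, and the $\epsilon_i$ are standard Gaussian in $\mathbb C^d\simeq\mathbb R^{2d}$. This is a simple instance of the alignment models fitted by EM in electron microscopy (Sigworth, 1998). We take $R=0$.

Let $\chi=\mathrm I_1/\mathrm I_0$ be the ratio of modified Bessel functions, and set $a(w)=\chi(|w|)w/|w|$, with $a(0)=0$. Then $\bar s_i(\theta)=a(y_i^*\theta)y_i$, and Algorithm 1 reads

$$u_i\leftarrow a(y_i^*\theta)\quad(i\in I_k),\qquad \theta\leftarrow\frac1N\sum_iu_iy_i . \tag{4}$$

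The model is real analytic, its surrogates are strongly convex quadratics, and its iterates are bounded. It satisfies M 1 and M 2. Under uniform sampling, $\nabla\ell(\theta^k)\to0$ almost surely by (Karimi et al., 2018, Theorem 1).

### 4.2 Failure in a fair order

**Theorem 5.** *Let $N\ge6$ and $d\ge2$. For every $(y_1,\dots,y_N,\theta^0)$ in some nonempty open set, there is a fair order with mini-batches of size one such that $(\theta^k)$ does not converge and*

$$\liminf_{k\to\infty}\|\nabla\ell(\theta^k)\|>0 .$$

*This order satisfies $\liminf_k\min_i\tau_{i,k}/k>0$.*

*Proof.* See Section 5.6. □

In the construction, the stored phases of $N-1$ observations form a nearly regular polygon, so their contributions nearly cancel. The small remainder makes the parameter turn. Each of these observations is refreshed only when the parameter passes its stored phase, which preserves the polygon.

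**Remark 1.** If the phase is restricted to a finite grid, however fine, the iterates converge to a stationary point in every fair order. Indeed, on $\mathsf V_{J,t}$ the real coordinates of $\theta$ are then rational functions of the finitely many exponentials $\exp\operatorname{Re}(e^{\mathrm iz}y_i^*\theta)$. Lemma 2 and fact (O1) below show that every $\mathsf V_{J,t}$ is finite, and Theorem 1 applies.

## 5 Proofs

### 5.1 Proof of Theorem 1

We begin with a topological lemma. Let $\mathsf X\subset(\mathbb R^q)^N$ be compact, with norm $\|x\|=\max_i\|x_i\|$. Let $T_1,\dots,T_N:\mathsf X\to\mathbb R^q$ be continuous, with common modulus of continuity $\mathrm m$. Set

$$\operatorname{res}_J(x)=\max_{i\in J}\|x_i-T_i(x)\| .$$

A *$J$-fibre* is a subset of $\mathsf X$ obtained by fixing all $x_i$ with $i\notin J$. Call $J$ *rigid* if the zero set of $\operatorname{res}_J$ in each $J$-fibre is totally disconnected.

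An *$(\varepsilon,J)$-run* is a finite sequence $(x^k)$ in $\mathsf X$, together with sets $I_k\subset J$, such that

$$\|x^k-x^{k-1}\|\le\varepsilon,\qquad x_i^k=x_i^{k-1}\ \ (i\notin I_k),\qquad \|x_i^k-T_i(x^{k-1})\|\le\varepsilon\ \ (i\in I_k).$$

Let $d_J(\varepsilon)$ be the supremum of the diameters of such runs, of any length.

**Lemma 1.** *If every nonempty subset of $J$ is rigid, then $d_J(\varepsilon)\to0$ as $\varepsilon\to0$.*

*Proof.* We use induction on $|J|$, starting from $d_\emptyset=0$.

Let $\omega_J(\delta)$ be the supremum of the diameters of finite sequences that lie in one $J$-fibre, have steps at most $\delta$, and satisfy $\operatorname{res}_J\le\delta$. We claim that $\omega_J(\delta)\to0$. Otherwise there are such sequences with $\delta\to0$ and diameters at least $c>0$. A subsequence of them converges in the Hausdorff metric. The limit has diameter at least $c$, lies in one fibre, and has $\operatorname{res}_J=0$. It is connected, because sequences with vanishing steps cannot cross a gap between two disjoint compact sets. This contradicts rigidity.

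Now cut an $(\varepsilon,J)$-run into consecutive blocks sharing their endpoints. A block ends as soon as every index of $J$ has been refreshed in it, and the last block may be incomplete. Apart from its final step, each block uses a proper subset of $J$. Its diameter is therefore at most

$$\delta\triangleq\varepsilon+\max_{J'\subsetneq J}d_{J'}(\varepsilon).$$

Let $x$ belong to a complete block, and let $i\in J$ be refreshed at step $k$ of that block. Then

$$\|x_i-T_i(x)\|\le\|x_i-x_i^k\|+\varepsilon+\|T_i(x^{k-1})-T_i(x)\|\le2\delta+\mathrm m(\delta). \tag{5}$$

Applying the definition of $\omega_J$ to the union of the complete blocks gives

$$d_J(\varepsilon)\le\omega_J\big(2\delta+\mathrm m(\delta)\big)+\delta . \tag{6}$$

The induction hypothesis gives $\delta\to0$, which concludes the proof. □

We prove Theorem 1 in a form that allows errors in the E-step.

**Proposition 2.** *Assume M 1–M 3 and a fair order. Suppose that $\theta^k=\hat\theta\big(\sum_i(x_i^k+e_i^k)\big)$ for $k\ge1$, where $x_i^k=\bar s_i(\theta^{\tau_{i,k}})$, $e_i^k=e_i^{k-1}$ for $i\notin I_k$, and*

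$$\sum_k\sum_{i\in I_k}\|e_i^k\|<\infty. \tag{7}$$

*If $(\theta^k)_{k\ge0}$ stays in a compact set $\mathsf K\subset\Theta$, the conclusions of Theorem 1 hold.*

*Proof.* **Step 1: descent.** The divergence $h_i(\theta,\theta')=\mathrm{KL}(\mathbb P_{i,\theta'}\|\mathbb P_{i,\theta})$ equals

$$\ell_i(\theta')-\ell_i(\theta)+\psi_i(\theta)-\psi_i(\theta')-\langle\bar s_i(\theta'),\phi(\theta)-\phi(\theta')\rangle .$$

It is continuous, nonnegative, and zero on the diagonal. Consider

$$\Phi^k(\theta)=\ell(\theta)+\sum_ih_i(\theta,\theta^{\tau_{i,k}})-\sum_i\langle e_i^k,\phi(\theta)\rangle .$$

Up to a constant, this is the function minimised by $\theta^k$. With $F^k=\Phi^k(\theta^k)$ we obtain

$$F^k\le\Phi^k(\theta^{k-1})=F^{k-1}-\sum_{i\in I_k}h_i(\theta^{k-1},\theta^{\tau_{i,k-1}})-\sum_{i\in I_k}\langle e_i^k-e_i^{k-1},\phi(\theta^{k-1})\rangle. \tag{8}$$

Each error appears at most twice in the last term: when it enters the table and when it leaves. By (7), this term is absolutely summable, however long the entries are kept. Since $F^k$ is bounded below, it converges, and the divergences in (8) are summable.

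**Step 2: the increments vanish.** If $h_i(\theta,\theta')=0$, the two posterior laws coincide, so $\bar s_i(\theta)=\bar s_i(\theta')$. Step 1 and compactness therefore give $\|x^k-x^{k-1}\|\to0$.

Take $\mathsf X=\prod_i\bar s_i(\mathsf K)$, $\vartheta(x)=\hat\theta(\sum_ix_i)$ and $T_i=\bar s_i\circ\vartheta$. Fairness and (7) give $e_i^k\to0$. By continuity and compactness, $\theta^k-\vartheta(x^k)\to0$, and hence

$$\max_{i\in I_k}\|x_i^k-T_i(x^{k-1})\|\to0 .$$

Thus the $n$-th sweep $(x^k)_{k_{n-1}\le k\le k_n}$ is an $(\varepsilon_n,[\![1,N]\!])$-run with $\varepsilon_n\to0$.

**Step 3: proper subsets are rigid.** Fix a nonempty $J\subsetneq[\![1,N]\!]$ and a $J$-fibre whose frozen entries sum to $t$. If $\operatorname{res}_J(x)=0$, then $x_i=\bar s_i(\vartheta(x))$ for $i\in J$. So $\vartheta$ is injective on this zero set, and by (2) it maps it into $\mathsf V_{J,t}$. By M 3, $J$ is rigid.

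**Step 4: conclusion.** Apart from its last step, a sweep uses a proper subset of the indices. By Lemma 1, the diameters of the sweeps tend to zero. By (5), $\max_i\|x_i^k-T_i(x^k)\|\to0$. Every limit point of $(\theta^k)$ therefore satisfies $\theta=\hat\theta(\sum_i\bar s_i(\theta))$, and is stationary by (2).

For $k$ in sweep $n\ge2$, we have $\tau_{i,k}\ge k_{n-2}$. Hence $\theta^k-\theta^{\tau_{i,k}}\to0$, which completes (ii). It follows that $F^k-\ell(\theta^k)\to0$, which gives (i). Finally, a bounded sequence with vanishing increments has a connected set of limit points, which gives (iii). □

Theorem 1 is the case $e_i^k=0$.

### 5.2 Proof of Proposition 1

Fix $J$ and set $n=q+2$. Let $\mathcal P$ be the space of polynomials of degree at most $2n-1$. By Sard's theorem, $\ell_{J,t}+P$ is constant on each connected subset of its stationary set. If such a subset has more than one point, it contains $n$ distinct stationary points $\theta_1,\dots,\theta_n$ with a common value.

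These are $np+n-1$ equations in $(P,t,\theta_1,\dots,\theta_n)$. Their derivative with respect to $P$ is onto. Indeed, affine multiples of $\prod_{b\ne a}\|\theta-\theta_b\|^2$ prescribe the value and gradient at $\theta_a$ without changing them at the other points. The solutions thus form a manifold of dimension

$$\dim\mathcal P+q+np-(np+n-1)=\dim\mathcal P-1 .$$

Its projection on $\mathcal P$ is a null set, and there are finitely many $J$. □

### 5.3 Proof of Theorem 2

We use the following published results.

**(Ax)** (Ax, 1971). Let $B_1,\dots,B_r$, $r\ge1$, be complex power series in one variable that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(B_1,\dots,B_r,e^{B_1},\dots,e^{B_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

**(O1)** (Wilkie, 1996; van den Dries and Miller, 1994). A set definable in the real exponential field is a finite union of connected real analytic submanifolds. The finite members of a definable family have bounded cardinality.

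**Lemma 2.** *If power series $B_1,\dots,B_n$ are all algebraic over $\mathbb C(e^{B_1},\dots,e^{B_n})$, they are constant.*

*Proof.* Otherwise, take a maximal subfamily $B_1,\dots,B_r$, $r\ge1$, that is independent over $\mathbb Q$ modulo constants. Every $e^{B_l}$ is algebraic over $\mathbb C(e^{B_1},\dots,e^{B_r})$, and hence so is every $B_l$. The transcendence degree in (Ax) is then at most $r$, a contradiction. □

The second lemma says that, with positive weights, the poles of the gradient of $\sum_Hw_H\log H$ cannot all cancel.

**Lemma 3.** *Let $\mathbb C\subset\mathbb L\subset\mathbb F$ be fields, and let $v$ be a valuation on $\mathbb F$ that is trivial on $\mathbb L$. Let $\mathcal H$ be a finite nonempty family of linear forms $H(x)=\sum_{j\le K}H_jx_j$ with coefficients in $\mathbb L$, and let $w_H$ be positive real numbers. For $A\in\mathbb F^K$ with all $H(A)\ne0$, set*

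$$D_j=\sum_{H\in\mathcal H}\frac{w_HH_j}{H(A)},\qquad\omega=\max_{H\in\mathcal H}v(H(A)).$$

*Then $\min_jv(D_j)=-\omega$.*

*Proof.* Clearly $v(D_j)\ge-\omega$. Let $\mathcal I$ be the subfamily where the maximum is attained, and fix $H^0\in\mathcal I$. Consider the linear system

$$H(x)=H(A)/H^0(A),\qquad H\in\mathcal I .$$

It has coefficients in $\mathbb L$ and is solved by $A/H^0(A)$. It therefore has a solution $x$ whose coordinates are $\mathbb L$-linear combinations of the right-hand sides. These have valuation zero, so $v(x_j)\ge0$. Now

$$H^0(A)\sum_jx_jD_j=\sum_{H\in\mathcal I}w_H+\sum_{H\notin\mathcal I}w_H\,H(x)\,\frac{H^0(A)}{H(A)} .$$

The first sum on the right is a nonzero constant, and the second has positive valuation. Hence $v(\sum_jx_jD_j)=-\omega$, and some $j$ has $v(D_j)\le-\omega$. □

We now prove the theorem. Let $u\mapsto\theta(u)$ be the germ of a real analytic curve in $\mathsf V_{J,t}$. In case (iii), take $J=[\![1,N]\!]$ and $t=0$. For $i\in J$, define along the curve

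$$B_{ij}=-\tfrac12(y_i-\mu_j)^\top\Sigma_j^{-1}(y_i-\mu_j),\qquad E_{ij}=e^{B_{ij}},$$

$$A_j=\frac{\pi_j}{\sqrt{\det\Sigma_j}},\qquad G_i=\sum_jE_{ij}A_j .$$

Thus $G_i$ is a constant multiple of $g_i$. We regard these functions as elements of the field $\mathbb F$ of complex Laurent series in $u$. Let $\mathbb L$ be the subfield generated by $\mathbb C$ and the $E_{ij}$. By (2), equations (3) hold with

$$(n_j,b_j,C_j)=t_j+A_j\sum_{i\in J}\frac{E_{ij}}{G_i}\,(1,y_i,y_iy_i^\top). \tag{9}$$

Write $t_j^0\ge0$ for the first coordinate of $t_j$.

In cases (i) and (ii), let $\mathcal H$ consist of the forms $x\mapsto\sum_jE_{ij}x_j$, $i\in J$, and of the $K$ coordinate forms. In case (iii), omit the coordinate forms. The values $H(A)$ are the $G_i$ and, in the first two cases, the $A_j$.

**Step 1: every $H(A)$ is algebraic over $\mathbb L$.** Suppose that one of them, say $X$, is transcendental. The order of vanishing at $X=0$ is a valuation on $\mathbb L(X)$, trivial on $\mathbb L$. By Chevalley's extension theorem, it extends to a valuation $v$ on $\mathbb F$. Then $\omega=\max_Hv(H(A))>0$.

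By (9), every entry of $(n_j,b_j,C_j)/A_j$ has valuation at least $-\omega$. In cases (i) and (ii), so does $1/A_j$. In case (iii), all the prior constants are zero. In every case, therefore,

$$v\big((n_j+c)/A_j\big)\ge-\omega\qquad\text{for }c\in\{\alpha,\kappa,\nu\}.$$

For each $j$, choose $c_j\in\{\alpha,\kappa,\nu\}$ maximising this valuation, and set

$$D_j\triangleq\frac{n_j+c_j}{A_j}=\sum_{i\in J}\frac{E_{ij}}{G_i}+\frac{t_j^0+c_j}{A_j}.$$

The number $t_j^0+c_j$ is positive in cases (i) and (ii), and zero in case (iii). Lemma 3 applies and gives an index $j$ with $v(D_j)=-\omega$. By the choice of $c_j$,

$$v\big((n_j+c)/A_j\big)=-\omega\qquad\text{for all }c\in\{\alpha,\kappa,\nu\}. \tag{10}$$

For this $j$, divide the numerators and denominators of $\mu_j$ and $\Sigma_j$ in (3) by $A_j$. By (10), the entries of $\mu_j$ have nonnegative valuation, and then so do those of $\Sigma_j$. Hence $v(\det\Sigma_j)\ge0$. On the other hand,

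$$\det\Sigma_j=\Big(\frac{\pi_j}{A_j}\Big)^2=\Big(\frac{n_j+\alpha}{(N+K\alpha)A_j}\Big)^2$$

has valuation $-2\omega<0$. This is a contradiction.

**Step 2: constancy along the curve.** In cases (i) and (ii), Step 1, (9) and (3) show that all coordinates of $\theta$ are algebraic over $\mathbb L$. In case (iii), the factor $A_j$ cancels from the formulas for $\mu_j$ and $\Sigma_j$, so these are algebraic over $\mathbb L$.

In all cases the $B_{ij}$ are algebraic over $\mathbb L$. By Lemma 2 they are constant, so $\mathbb L=\mathbb C$. Everything algebraic over $\mathbb L$ is then constant. This covers $\theta$ in cases (i) and (ii), and $\mu_j,\Sigma_j,G_i$ in case (iii).

**Step 3: finiteness.** The set $\mathsf V_{J,t}$ is definable in the real exponential field, jointly with the data, the prior constants and $t$. By (O1), it is a finite union of connected analytic manifolds. The quantities in Step 2 are constant along every analytic curve, hence on each of these manifolds. This proves (i)–(iii). The uniform bound follows from the second part of (O1). □

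### 5.4 Proof of Theorem 3

#### 5.4.1 Proof of (i) and (iii)

Let $\mathsf X$ be the compact polytope of all tables $(s_i(r_i))_{i\le N}$. With prior, (3) maps $\mathsf X$ continuously into $\Theta$. The iterates $\theta^k$, $k\ge1$, thus lie in a fixed compact set. Theorems 1 and 2(i) give (i).

Without prior, Theorems 1 and 2(ii) show that the limit set is a connected set of stationary points. By Theorem 2(iii), the means, covariances and fitted values are constant on it. Under the rank condition they determine the weights. □

#### 5.4.2 Proof of (ii)

We use one more published fact.

**(O2)** (van den Dries and Miller, 1996). In the real field with restricted analytic functions, the connected components of the members of a definable family form a definable family. A definable function tending to zero as $\delta\downarrow0$ is $O(\delta^\gamma)$ for some $\gamma>0$.

Below, $C$ and $\gamma$ may change from line to line. They never depend on the order or on $\theta^0$.

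Apply the setting of Lemma 1 to the polytope $\mathsf X$, with $T_i=\bar s_i\circ\vartheta$. These maps are analytic near $\mathsf X$, hence Lipschitz on it. Every nonempty $J$ is rigid, by Theorem 2(i) and Step 3 of Proposition 2.

Let $\tilde\omega_J(\delta)$ be the supremum of the diameters of the connected components of $\{\operatorname{res}_J\le\delta\}$ within $J$-fibres. This function is definable, and $\tilde\omega_J\le\omega_J\to0$. By (O2), $\tilde\omega_J(\delta)\le C\delta^\gamma$. The fibres are convex, so joining consecutive points by segments gives $\omega_J(\delta)\le\tilde\omega_J(C\delta)$. Induction in (6) now yields

$$d_J(\varepsilon)\le C\varepsilon^\gamma .$$

On the fixed compact set containing the iterates, all posterior probabilities are bounded below. Hence $|F^k|\le C$ for $k\ge1$. Since $F^k$ is nonincreasing, one of the first $n$ sweeps decreases it by at most $C/n$. By (8) and Pinsker's inequality, every increment of the table in that sweep is at most $Cn^{-1/2}$.

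That sweep therefore has diameter at most $Cn^{-\gamma}$. By (5), its last table $x$ satisfies $\max_i\|x_i-T_i(x)\|\le Cn^{-\gamma}$. At $\theta=\vartheta(x)$, identity (2) and the M-step give

$$\nabla\ell(\theta)=\mathrm D\phi(\theta)^\top\sum_i\big(x_i-T_i(x)\big),$$

which proves the bound. □

### 5.5 Proof of Theorem 4

Set $e_i^k=s_i^k-\bar s_i(\theta^{\tau_{i,k}})$. For a compact $\mathsf K\subset\Theta$, condition on the past and on $I_k$. Assumptions M 4 and M 5 give

$$\mathbb E\Big[\sum_k\mathbb 1\{\theta^{k-1}\in\mathsf K\}\sum_{i\in I_k}\|e_i^k\|\Big]\le NC_{\mathsf K}\sum_kM_k^{-1/2}<\infty .$$

Exhaust $\Theta$ by countably many compact sets. Then (7) holds almost surely on the event considered, and Proposition 2 applies pathwise.

For the Gaussian mixture with prior, the statistics are bounded, so M 4 holds for independent draws. The simulated tables lie in the polytope $\mathsf X$, so the iterates stay in a compact set. The stationary set is finite by Theorem 2(i). □

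### 5.6 Proof of Theorem 5

Set $n=N-1\ge5$, $\beta=2\pi/n$ and $\lambda=\cos\beta-\frac1{10}\sin\beta$. Then $\frac15<\lambda<1$.

The map $a$ is real analytic from $\mathbb C$ onto the open unit disc, with $a(w)=w/2+O(|w|^3)$. Moreover $\chi(r)\to1$ and $r\chi'(r)\to0$ as $r\to\infty$. We can therefore fix $G_0$ so large that $G_0\chi$ has a fixed point $\rho_0>0$ with $|G_0\chi'(\rho_0)|<\frac12$. For $G$ near $G_0$, the map $G\chi$ has a fixed point $\rho$ near $\rho_0$, and is $\frac12$-Lipschitz on a fixed neighbourhood of $\rho_0$.

Let $\eta>0$ be small. Constants in $O(\cdot)$, and the constants $c,C>0$, depend only on $n$ and $G_0$.

**Step 1: coordinates.** Set $G=\|y_N\|^2/N$. For $i\le n$, write $y_i=\bar c_iy_N+y_i^\perp$ with $y_i^\perp$ orthogonal to $y_N$. Define

$$v_i=G\bar c_iu_i,\qquad t=\sum_{i\le n}v_i,\qquad w=y_N^*\theta=Gu_N+t .$$

When the $c_i$ are nonzero, $y_i^*\theta=c_iw+b_i(v)$, where $b_i$ is linear and vanishes for collinear data. By (4), refreshing observation $N$ performs

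$$w\leftarrow G\chi(|w|)\frac w{|w|}+t . \tag{11}$$

Refreshing $i\le n$ performs

$$v_i\leftarrow\Psi_i(w,v)\triangleq G\bar c_i\,a\big(c_iw+b_i(v)\big),$$

and changes $t$ and $w$ by the same amount as $v_i$.

As *reference data*, take $y_N=\sqrt{NG_0}\,e_1$ and $y_i=\eta y_N$ for $i\le n$. Then $\Psi_i=G_0\eta\,a(\eta w)$. Put $\sigma=G_0\eta^2/2$. For small $\eta$ and all data close enough to the reference, we have on $\{|w|\le2\rho_0,\ \|v\|_\infty\le1\}$:

$$|\Psi_i-\sigma w|\le\sigma\eta,\qquad\|\partial_w\Psi_i-\sigma\,\mathrm{Id}\|\le\sigma\eta,\qquad\|\partial_v\Psi_i\|\le\eta . \tag{12}$$

The bound $\|v\|_\infty\le1$ always holds, since $|u_i|<1$.

**Step 2: the initial table.** For an integer $m$, let $i(m)\in[\![1,n]\!]$ be congruent to $m$ modulo $n$. The sum of $n$ unit vectors, as a function of their angles, vanishes and is a submersion at the regular polygon. For the reference data we can thus choose angles $\zeta_m=m\beta+O(\eta)$, $1-n\le m\le0$, such that

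$$\hat w_m=\rho_0e^{\mathrm i\zeta_m}\quad\text{and}\quad v^0_{i(m)}=G_0\eta\,a(\eta\hat w_m)$$

give $t_0=\eta^3(-1+\mathrm i/10)$. Choose $u_N$ so that $w_0=\hat w_0$. Then $|u_N|<1$ for small $\eta$.

Keep the $\hat w_m$ fixed, and write $\varepsilon_0=-\operatorname{Re}t_0$. For all nearby data and tables, $0<\varepsilon_0<2\eta^3$ and, for $1-n\le m\le0$,

$$\begin{gathered}|t_0-\varepsilon_0(-1+\mathrm i/10)|<\sqrt\eta\,\varepsilon_0,\qquad|w_0-\hat w_0|<\varepsilon_0,\\ \big||\hat w_m|-\rho\big|<\varepsilon_0,\qquad|v^0_{i(m)}-\Psi_{i(m)}(\hat w_m,v^0)|<\eta\varepsilon_0 .\end{gathered} \tag{13}$$

Such a table can be produced by the initialisation of Algorithm 1. Choose $\xi_i$ with $a(\bar\xi_i)=u_i$ for $i\le N$. Add $\varrho\,\xi_ie_2$ to each reference observation, and take $\theta^0=e_2/\varrho$. Then $y_i^*\theta^0=\bar\xi_i$. For small $\varrho>0$, both (12) and (13) hold, and they persist on an open neighbourhood of this $(y,\theta^0)$. The first iteration leaves the table unchanged and performs its M-step.

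**Step 3: the order.** Stage $m\ge1$ refreshes observation $N$ repeatedly, until $w$ reaches a value $\hat w_m$ specified below. It then refreshes $i(m)$ once. Arguments of $w$ are lifted continuously to $\mathbb R$, and $\zeta_m=\arg\hat w_m$. Let $(w_m,v^m,t_m)$ be the state after the stage, and set $\varepsilon_m=-\operatorname{Re}(t_me^{-\mathrm im\beta})$. We maintain

$$\frac16<\frac{\varepsilon_m}{\varepsilon_{m-1}}<\frac{1+\lambda}2,\qquad\big|t_me^{-\mathrm im\beta}-\varepsilon_m(-1+\mathrm i/10)\big|<\sqrt\eta\,\varepsilon_m, \tag{14}$$

$$\big||\hat w_m|-\rho\big|<4\varepsilon_{m-1},\qquad|\zeta_m-\zeta_{m-n}-2\pi|\le\frac{4\varepsilon_{m-1}}{\sigma\rho_0}. \tag{15}$$

Suppose that these hold for stages $1,\dots,m$, where $m\ge0$. Since $\sum_{l\le m}\varepsilon_l/\sigma=O(\eta)$, we have $\zeta_l=l\beta+O(\eta)$ for all $l\le m$. Also $|t_l|\le\frac32\varepsilon_l$, so the last refresh of stage $l\ge1$ changes $v$, $t$ and $w$ by at most $3\varepsilon_{l-1}$. Hence, using (13) when $m=0$,

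$$\big||w_m|-\rho\big|\le42\varepsilon_m,\qquad\arg w_m=m\beta+O(\eta).$$

*The parameter turns.* Now iterate (11). While $\zeta=\arg w$ is within $O(\eta)$ of $[m\beta,(m+1)\beta]$,

$$\operatorname{Im}(t_me^{-\mathrm i\zeta})\ge\varepsilon_m\Big(\sin(\zeta-m\beta)+\tfrac1{10}\cos(\zeta-m\beta)-\sqrt\eta\Big)\ge\frac{\varepsilon_m}{20}.$$

Each step replaces the radial error $e=\big||w|-\rho\big|$ by at most $e/2+\frac32\varepsilon_m$, so $e<4\varepsilon_m$ after six steps. Each step also increases $\zeta$ by an amount in $[c\varepsilon_m,C\varepsilon_m]$.

*The stopping rule.* Write $t_me^{-\mathrm i(m+1)\beta}=-X+\mathrm iY$. By (13) or (14), $X=(\lambda+O(\sqrt\eta))\varepsilon_m$. Set

$$\delta=\frac{X/10-Y}{\sigma\rho},\qquad\text{so that}\qquad|\delta|\le\frac{2\varepsilon_m}{\sigma\rho_0}=O(\eta).$$

Stop at the first step where $\zeta\ge\zeta_{m+1-n}+2\pi+\delta$. This target is $(m+1)\beta+O(\eta)$. It is reached after more than six steps, with overshoot $O(\varepsilon_m)$. Since $\sigma=O(\eta^2)$, (15) holds for $m+1$, and

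$$\hat w_{m+1}-\hat w_{m+1-n}=\mathrm i\rho\,\delta\,e^{\mathrm i(m+1)\beta}+O(\eta|\delta|)+O(\varepsilon_m).$$

Here we used that $\varepsilon_l=O(\varepsilon_m)$ for $m-n\le l\le m$, $l\ge0$.

*The refresh of $i=i(m+1)$.* The old entry $v_i^m$ equals $\Psi_i(\hat w_{m+1-n},v')+O(\eta\varepsilon_m)$ for some $v'$ with $\|v^m-v'\|=O(\varepsilon_m)$. Indeed, take $v'=v^{m-n}$ if $m\ge n$, and use (13) with $v'=v^0$ otherwise. By (12),

$$t_{m+1}-t_m=\mathrm i\sigma\rho\,\delta\,e^{\mathrm i(m+1)\beta}+O(\eta\varepsilon_m).$$

By the choice of $\delta$,

$$t_{m+1}e^{-\mathrm i(m+1)\beta}=X(-1+\mathrm i/10)+O(\eta\varepsilon_m).$$

For $\eta$ small enough, independently of $m$, this gives (14) for $m+1$.

**Step 4: conclusion.** Every stage is finite, so the order is fair. Stage $m+1$ has length comparable to $1/\varepsilon_m$. By (14), it also ends at a time comparable to $1/\varepsilon_m$. Every observation is refreshed in any $n$ consecutive stages, so $\liminf_k\min_i\tau_{i,k}/k>0$.

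The sequence $v^m$ converges to some $v^\infty$, and $|w|\to\rho$. The argument of $w$ tends to infinity with vanishing increments, so $\theta^k$ does not converge.

Let $\theta$ be a limit point and set $w=y_N^*\theta$. Then $|w|=\rho$ and $y_i^*\theta=c_iw+b_i(v^\infty)$ for $i\le n$. If $\theta$ were stationary, we would have $N\theta=\sum_ia(y_i^*\theta)y_i$. Multiplying by $y_N^*/N$ gives

$$w=Ga(w)+\sum_{i\le n}\Psi_i(w,v^\infty).$$

Since $Ga(w)=w$, the sum would vanish. But by (12) its modulus is at least $n\sigma(\rho-\eta)>0$. No limit point is stationary and the iterates are bounded, so $\liminf_k\|\nabla\ell(\theta^k)\|>0$. □

## 6 Conclusion

For Gaussian mixtures with a conjugate prior, the mini-batch EM and MCEM algorithms converge under any rule for selecting observations that abandons none of them. The decrease of the free energy does not explain this by itself, since it also holds in the phase model, where convergence fails. The explanation is that freezing part of the table never creates a curve of stationary points.

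Some questions remain open. The exponent in Theorem 3(ii) is not explicit. Without a prior, we have not proved convergence of the weights in the rank-deficient case. Each refresh here uses the current parameter, so communication delays inside an E-step are not covered. Finally, factor analysis and probabilistic PCA have continuous symmetries like the phase model, and we do not know whether they fail in the same way.

## References

Amemiya, I. and Ando, T. (1965). Convergence of random products of contractions in Hilbert space. *Acta Scientiarum Mathematicarum (Szeged)*, 26:239–244.

Améndola, C., Drton, M., and Sturmfels, B. (2016). Maximum likelihood estimates for Gaussian mixtures are transcendental. In *Mathematical Aspects of Computer and Information Sciences*, pages 579–590. Springer.

Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268.

Catanese, F., Hoşten, S., Khetan, A., and Sturmfels, B. (2006). The maximum likelihood degree. *American Journal of Mathematics*, 128:671–697.

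Dempster, A. P., Laird, N. M., and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society, Series B*, 39:1–38.

Fort, G., Gach, P., and Moulines, E. (2021). Fast incremental expectation maximization for finite-sum optimization: nonasymptotic convergence. arXiv:2012.14670.

Fraley, C. and Raftery, A. E. (2007). Bayesian regularization for normal mixture estimation and model-based clustering. *Journal of Classification*, 24:155–181.

Gunawardana, A. and Byrne, W. (2005). Convergence theorems for generalized alternating minimization procedures. *Journal of Machine Learning Research*, 6:2049–2073.

Karimi, B., Lavielle, M., and Moulines, E. (2018). On the convergence properties of the mini-batch EM and MCEM algorithms. Preprint.

Karimi, B., Wai, H.-T., Moulines, E., and Lavielle, M. (2019). On the global convergence of (fast) incremental expectation maximization methods. In *Advances in Neural Information Processing Systems 32*. arXiv:1910.12521.

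Kiwiel, K. C. (1997). Free-steering relaxation methods for problems with strictly convex costs and linear constraints. *Mathematics of Operations Research*, 22:326–349.

Kuhn, E., Matias, C., and Rebafka, T. (2020). Properties of the stochastic approximation EM algorithm with mini-batch sampling. *Statistics and Computing*, 30. arXiv:1907.09164.

Latafat, P., Themelis, A., and Patrinos, P. (2022). Block-coordinate and incremental aggregated proximal gradient methods for nonsmooth nonconvex problems. *Mathematical Programming*, 193:195–224.

Mairal, J. (2015). Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM Journal on Optimization*, 25:829–855.

Neal, R. and Hinton, G. (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, pages 355–368. Springer.

Powell, M. J. D. (1973). On search directions for minimization algorithms. *Mathematical Programming*, 4:193–201.

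Sigworth, F. J. (1998). A maximum-likelihood approach to single-particle image refinement. *Journal of Structural Biology*, 122:328–339.

Srivastava, S., DePalma, G., and Liu, C. (2019). An asynchronous distributed expectation maximization algorithm for massive data: the DEM algorithm. *Journal of Computational and Graphical Statistics*, 28:233–243.

Sun, T., Hannah, R., and Yin, W. (2017). Asynchronous coordinate descent under more realistic assumptions. arXiv:1705.08494.

Thiesson, B., Meek, C., and Heckerman, D. (2001). Accelerating EM for large databases. *Machine Learning*, 45:279–299.

van den Dries, L. and Miller, C. (1994). On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics*, 85:19–56.

van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84:497–540.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9:1051–1094.

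Wu, C. F. J. (1983). On the convergence properties of the EM algorithm. *Annals of Statistics*, 11:95–103.

Wu, X., Liu, C., Magnusson, S., and Johansson, M. (2023). Delay-agnostic asynchronous coordinate update algorithm. arXiv:2305.08535.

## Glossary

**definable** Described by finitely many equations, inequalities and quantifiers over the reals, using polynomials and the stated additional functions.

**totally disconnected** Containing no connected subset with more than one point.

**valuation** A map $v$ from the nonzero elements of a field to an ordered abelian group, extended by $v(0)=+\infty$, with $v(xy)=v(x)+v(y)$ and $v(x+y)\ge\min\{v(x),v(y)\}$. It is trivial on a subfield if it vanishes on the nonzero elements of that subfield.
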